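# A sequential construction for asymptotic equivalence under adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that draws from an unknown conditional density at adaptively chosen design points can be converted, one at a time and without delay, into Gaussian white noise observations at the same points, and conversely. The densities are bounded away from zero and lie in a Hölder ball of smoothness $s>d/2$ on the $d$-dimensional cube. Both experiments begin with a batch of $m$ observations at uniform design points, and no extra observations are used. The total variation error for the whole infinite sequence is $O(m^{-(2s-d)/(4s+2d)}\log^6 m)$, uniformly over all sampling policies. For $s\le d/2$ the equivalence fails. The proof replaces the Hungarian construction by a non-anticipating one, whose error does not depend on the dimension of the parameter.

Let $f(a,\cdot)$ be an unknown probability density on $[0,1]^q$, depending on a design point $a\in[0,1]^p$. Here $p\ge0$, $q\ge1$ and $d:=p+q$. In round $i=1,2,\dots$ the statistician chooses $a_i$ and receives either

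$$X_i\sim f(a_i,x)\,dx \tag{0.1}$$

or

$$dY_i(x)=2\sqrt{f(a_i,x)}\,dx+dW_i(x),\qquad x\in[0,1]^q. \tag{0.2}$$

The $W_i$ are Brownian sheets, and each round uses fresh randomness. We call (0.1) and (0.2) the *environments* $\mathcal E$ and $\mathcal G$.

For $p=q=1$ and $a_i=i/n$, model (0.1) underlies the sequential empirical process. Jähnisch and Nussbaum [13] coupled this process to the Kiefer-Müller process with an error of order $n^{-1/2}\log^7n$ for each single Lipschitz function. In [12] they used such a coupling to prove asymptotic equivalence to white noise on the square. The i.i.d. case $p=0$, $q=1$ is due to Nussbaum [16], for Hölder smoothness above $1/2$. Explicit kernels were given in [4], the exact order of the Le Cam distance for smoothness in $(1/2,1]$ was found in [17], and equivalence fails at $1/2$ by [5]. Non-Gaussian regression is treated in [8] and multivariate Gaussian regression in [18].

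In these results the sample size and the design do not depend on the responses, and the randomization acts on the completed sample. They therefore do not apply to a statistician who stops, or chooses the next design point, in the light of the data. We aim at an equivalence that does. This requires two changes. Firstly, each observation must be converted before the next design point is known. Secondly, one construction must serve all sampling rules and all sample sizes at once.

A *policy* chooses $a_i$ as a randomized function of the earlier design points and answers. A *simulator* from one environment to another is a sequence of Markov kernels with private memory, depending neither on $f$ nor on the policy. In round $i$ it is told $a_i$ and the answer of the first environment to $a_i$, and it must issue an answer at once. The policy sees only the issued answers. The *error* of the simulator is the supremum, over $f$ and over all policies, of the total variation distance between two laws of the infinite sequence of design points and answers: the law obtained through the simulator, and the law in the second environment.

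Some initial phase is unavoidable, since a single draw (0.1) has bounded likelihood ratios and (0.2) has not. Let $\mathcal E_m$ and $\mathcal G_m$ be the environments preceded by a batch of $m$ observations at independent uniform design points. The batch is delivered, and converted, in one piece. Let $\Delta_{\rm seq}(\mathcal E_m,\mathcal G_m)$ be the infimum of those $\epsilon$ for which there are simulators of error at most $\epsilon$ in both directions.

Let $\|f\|_{C^s}$ be the maximum of the sup-norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. For fixed $0<\varepsilon<1<L$ the parameter set is

$$\mathcal H=\Big\{f:[0,1]^d\to[\varepsilon,\infty):\ \|f\|_{C^s}\le L,\ \int f(a,x)\,dx=1\text{ for all }a\Big\}.$$

**Theorem 1** *(i) If $s>d/2$, then for all $m\ge2$*

$$\Delta_{\rm seq}(\mathcal E_m,\mathcal G_m)\le C\,m^{-\frac{2s-d}{4s+2d}}\log^6m .$$

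*(ii) If $s\le d/2$, then $\Delta_{\rm seq}(\mathcal E_m,\mathcal G_m)\ge c$ for all $m$.*

*The positive constants $C$ and $c$ depend only on $p,q,s,L,\varepsilon$.*

A procedure for either environment, run on top of the simulator, is a procedure for the other one. For each $f$, the joint law of its design points, stopping times and decisions changes by at most the error in (i). Hence the coverage of a confidence sequence carries over, as does the probability of an almost sure rate of convergence. So does the joint law, over all horizons, of any regret determined by $f$ and the design points. Here it is essential that no observation is added, moved or postponed, since regret is charged on every observation. As usual, expectations of unbounded losses are not controlled.

For $p=q=1$ the threshold is the Lipschitz class of [13]. For $p=0$, $q=1$ and $s\le1$, the power of $m$ in (i) is optimal already for the batch alone, by [17]. We do not claim that the logarithmic factor is optimal.

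Exact comparison of sequential experiments was studied by Greenshtein [9], and comparison of filtered experiments by Norberg [15]. Gaussian representations of sequential and batched experiments under local alternatives are given in [2] and [11]. Those are limit theorems at the $n^{-1/2}$ scale, whereas Theorem 1 is global, nonparametric and valid over an infinite horizon.

Theorem 1 rests on a finite-dimensional result in which no smoothness appears. Let $\theta$ belong to a Euclidean space $\Theta$ of any finite dimension, with a fixed orthonormal basis. A *query* is a centered probability measure $\nu$ on the unit ball of $\Theta$, with covariance $\Sigma$. The environments $\mathcal L$ and $\mathcal N$ answer it, respectively, by

$$\xi\sim(1+\langle\theta,\xi\rangle)\,\nu(d\xi)\qquad\text{and}\qquad \zeta\sim N(\Sigma\theta,\Sigma).$$

A *user* is a policy that may know the parameter. We call it $(n,\gamma,r)$-*admissible* if, on every history, it makes at most $n$ queries, $|\langle\theta,\xi\rangle|\le\gamma$ on the support of each query, and $|\theta|\le r$. The user may also fix the coordinates of $\theta$ gradually, in the light of earlier answers and unseen by the simulator. Each coordinate must be fixed before the first query whose support involves it.

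**Theorem 2** *Let $n\ge2$ and $1/n\le\gamma\le1$. There are simulators from $\mathcal L$ to $\mathcal N$ and from $\mathcal N$ to $\mathcal L$ whose error over all $(n,\gamma,r)$-admissible users is at most*

$$C(\log n)^3\,(r+\sqrt n\,\gamma^2),$$

*where $C$ is an absolute constant.*

As in [13], the bound is uniform in the parameter with the supremum outside the probability, so no entropy enters. The construction is different. Its main part is a reservoir of Gaussian information that absorbs the random difference between supply and demand (Proposition 3). It is filled by a recursion of least mean squares type [19]. Non-Gaussian observations are withdrawn from it by a martingale embedding, in the manner of Skorokhod and of [7].

The opposite direction needs a further idea, because the information carried by an embedded observation is correlated with its noise. We complete such an observation to a Gaussian one at the price of some Gaussian information, and reinvest the gain. The completion is an operational form of symmetrization and Gaussian multipliers (cf. [14]). The localization uses the layering of [3] and the determinant doubling of [1]. The treatment of the batch follows [16], and the proof of (ii) adapts [5].

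**Conventions.** All spaces are standard Borel, and conditional laws are chosen jointly measurable in the query. For a symmetric matrix $B$ we write $B[x,y]=x^TBy$ and $B[x]=B[x,x]$. Up to the end of the proof of Theorem 2, constants are absolute. We use three elementary facts.

(a) Whatever is placed after a simulator, including further simulators and independent sources of observations, can be regarded as a user. Hence errors add when simulators are composed or run side by side.

(b) Suppose that in each of $n$ rounds, and on every history, two conditional laws have squared Hellinger distance at most $\eta$. Multiplying affinities shows that the resulting joint laws differ by at most $\sqrt{n\eta}$ in total variation.

(c) If $|B'\theta|\le|B\theta|$ for all $\theta$, then $N(B\theta,I)$ can be transformed into $N(B'\theta,I)$ by a kernel not depending on $\theta$ (cf. [10]). Indeed $B'=KB$ with a contraction $K$, and one applies $K$ and adds $N(0,I-KK^T)$. We call $N(V\theta,V)$ a *Gaussian observation with information* $V$. Such observations can thus be split and merged, with information adding up.

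A *quadratic experiment* is a probability measure $\rho$, together with a vector $w(\omega)\in\Theta$ and a bounded matrix $A(\omega)\succeq0$, such that

$$\rho_z:=\ell_z\,\rho,\qquad \ell_z:=\exp\big(\langle z,w\rangle-\tfrac12A[z]\big),$$

is a probability measure for each $z\in\Theta$. A Gaussian observation is the case of constant $A$. Differentiating $\int\ell_z\,d\rho=1$ gives $E_\theta(w-A\theta)=0$, and hence

$$\mathrm{KL}(\rho_\theta,\rho_z)=\tfrac12E_\theta A[\theta-z]. \tag{0.3}$$

Suppose $A\preceq\mu I$. Draw $\omega\sim\rho_z$ and then $Z'\sim N((\mu I-A)z,\mu I-A)$. The likelihood ratio of $(\omega,Z')$ against $z=0$ is $\exp(\langle z,Z\rangle-\mu|z|^2/2)$, where $Z=w+Z'$. So $Z$ is sufficient, and its law is $N(\mu z,\mu I)$. Therefore $(\omega,Z')$ can be generated from such a $Z$ without knowing $z$. We call this a *withdrawal* from $Z$.

Consider now $n$ rounds of the following kind. The user draws at random a *supply* $0\preceq S\preceq\Lambda I$ and a *demand*, which is a quadratic experiment with $A\preceq\Lambda I$. A converter is told both. It receives a Gaussian observation with information $S$, which the user does not see, and it must return $\omega$. In the *ideal run*, $\omega$ is drawn from $\rho_\theta$ instead. A bar denotes conditional expectation in the ideal run, given the user's history just before the draw. We assume that $|\theta|\le r$, and that $S,w,A$ involve only coordinates of $\theta$ fixed before the draw.

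**Proposition 3** *Let $\Lambda\ge1$ and $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. There is a converter, depending only on $\Lambda$ and $\delta$, with the following property. If in every round*

$$\pm(\bar S-\bar A)\preceq\delta(\bar S+\bar A)+n^{-1}I, \tag{0.4}$$

*then the laws of the user's history in the real and the ideal run differ in total variation by at most*

$$C\log(1/\delta)\Big(\Lambda r^2+\delta^2\,E\sum_{i\le n}(S_i+A_i)[\theta]\Big)^{1/2},$$

*the expectation being taken in the ideal run.*

**Proof.** Multiply $\theta$ by $\sqrt{2\Lambda}$, divide $w$ by $\sqrt{2\Lambda}$, and divide $S,A$ by $2\Lambda$. It then suffices to prove the bound with $r^2$ in place of $\Lambda r^2$, assuming $M:=S+A\preceq I$. Put $D:=S-A$. Since $\pm D\preceq M\preceq I$,

$$|Dx|^2\le M[x],\qquad |Mx|^2\le M[x],\qquad |Sx|^2\le S[x]. \tag{0.5}$$

Let $\kappa\ge5$ be an absolute constant, chosen below. Put $\mu_0=8\kappa\log_2(1/\delta)$ and $\mu_k=2^k\mu_0$, and let $J$ be the largest integer with $\mu_{J+1}\le1/\delta$. For $\delta_0$ small we have

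$$J\ge1,\qquad \mu_0\ge8\kappa(J+1),\qquad \delta\le\mu_{J+1}^{-1}\le2\delta .$$

*The converter.* It stores vectors $Z_0,\dots,Z_J$ and matrices $P_0,\dots,P_J$, the latter being functions of the user's history. It maintains the following property: given the user's history, the $Z_k$ are independent and

$$Z_k\sim N(\mu_kz_k,\mu_kI),\qquad z_k:=P_k\theta. \tag{0.6}$$

Initially $P_k=0$, so the stores hold pure noise. Set $z_{J+1}=0$, $x_{-1}=0$ and

$$e=\theta-z_0,\qquad x_k=z_0-z_k\quad(0\le k\le J+1),\qquad u=\sum_{k=1}^{J+1}x_k/\mu_k .$$

In each round the converter withdraws the demand from $Z_0$ and returns $\omega$, which has law $\rho_{z_0}$. Now $A=A(\omega)$ is known. The converter replaces $z_k$ by $z_k+v_k$, where

$$\begin{aligned}\mu_0v_0&=\tfrac12Dx_1+Se-\kappa Mu,\\ \mu_kv_k&=\tfrac12D(x_{k+1}-x_{k-1})+\frac{\kappa}{\mu_k}Mx_k,\qquad 1\le k\le J.\end{aligned} \tag{0.7}$$

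These expressions are linear in $\theta$, so they define new matrices $P_k$. The terms with $D$ pass the surplus along the chain of stores. The terms with $M$ fill the larger stores from the first one.

To restore (0.6), the converter has the remainder $Z'$ of the withdrawal, the stores $Z_1,\dots,Z_J$ and the supply. Given the user's history, now including $\omega$, these are independent Gaussian vectors. By (c) it suffices that, for every $\theta$,

$$\sum_{k=0}^J\mu_k|z_k+v_k|^2\le\sum_{k=0}^J\mu_k|z_k|^2-A[z_0]+S[\theta]. \tag{0.8}$$

Let $R=\sum_{k=1}^{J+1}M[x_k]/\mu_k$. Since $x_{k+1}-x_{k-1}=z_{k-1}-z_{k+1}$ for $k\ge1$, the terms with $D$ telescope, and

$$2\sum_k\mu_k\langle z_k,v_k\rangle=D[z_0]+2S[z_0,e]-2\kappa R=S[\theta]-A[z_0]-S[e]-2\kappa R .$$

By (0.5) and $\kappa\le\mu_0$,

$$\begin{aligned}|\mu_0v_0|^2&\le3\big(\tfrac14M[x_1]+S[e]+\kappa^2M[u]\big),\\ |\mu_kv_k|^2&\le M[x_{k+1}]+M[x_{k-1}]+2M[x_k],\qquad k\ge1 .\end{aligned} \tag{0.9}$$

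The Cauchy-Schwarz inequality gives $M[u]\le R/\mu_0$. Hence $\sum_k\mu_k|v_k|^2\le9R+S[e]$, which proves (0.8).

The rows and columns of $P_k$ vanish at coordinates not yet fixed. So (0.6) is unaffected when the user fixes another coordinate. From now on, unfixed coordinates of $\theta$ are set to zero.

*The error.* By (0.3), the chain rule and Pinsker's inequality, the squared total variation distance is at most $E\sum_iM_i[e_i]$. Here the recursion (0.7) is evaluated along the ideal run. Put

$$\Psi=\sum_{k=0}^J|\theta-z_k|^2,\qquad \alpha^2=\frac{\bar M[e]}{\mu_0},\qquad \beta^2=\sum_{k=1}^{J+1}\frac{\bar M[x_k]}{\mu_k^2}.$$

We have $\theta-z_k=e+x_k$ and $2S=M+D$. The conditional mean change of $\Psi$ under (0.7) is therefore $-\alpha^2+T_1+T_2+T_3+T_4$, where

$$T_1=\frac{2\kappa}{\mu_0}\bar M[e,u],\qquad T_2=-2\kappa\sum_{k=1}^J\frac{\bar M[e+x_k,x_k]}{\mu_k^2},\qquad T_3=\sum_{k=0}^J\overline{|v_k|^2},$$

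$$T_4=-\frac{\bar D[e]}{\mu_0}-\sum_{k=0}^J\frac{\bar D[e+x_k,x_{k+1}-x_{k-1}]}{\mu_k}.$$

Since $\bar M[u]\le(J+1)\beta^2$,

$$T_1\le2\kappa\sqrt{(J+1)/\mu_0}\;\alpha\beta\le\tfrac14\alpha^2+\tfrac\kappa2\beta^2 .$$

For $T_2$ use $-2\bar M[e+x_k,x_k]\le\bar M[e]-\bar M[x_k]$ and $\bar M[x_{J+1}]\le2\bar M[\theta]+2\bar M[e]$. This gives

$$T_2\le-\kappa\beta^2+\kappa\alpha^2/\mu_0+8\kappa\delta^2\bar M[\theta].$$

By (0.9), $T_3\le13\beta^2+3\alpha^2/\mu_0$. Finally, (0.4) yields $2|\bar D[x,y]|\le\tilde M[x]+\tilde M[y]$ with $\tilde M=\delta\bar M+I/n$. Since $\delta\mu_{J+1}\le1$,

$$T_4\le C\sum_{k=0}^{J+1}\frac{\tilde M[e]+\tilde M[x_k]}{\mu_k}\le C\Big(\frac{\alpha^2}{\mu_0}+\beta^2+\frac{\Psi+r^2}{n}\Big).$$

Thus $T_3+T_4\le C_1(\alpha^2/\mu_0+\beta^2+(\Psi+r^2)/n)$, where $C_1$ does not depend on $\kappa$. Take $\kappa=\max(5,2C_1)$. The conditional mean change of $\Psi$ is then at most

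$$-\tfrac12\alpha^2+8\kappa\delta^2\bar M[\theta]+C_1(\Psi+r^2)/n .$$

The initial value of $\Psi$ and its increases when coordinates are fixed total at most $(J+1)r^2$. The discrete Gronwall inequality gives

$$E\sum_i\alpha_i^2\le C\Big(Jr^2+\delta^2E\sum_iM_i[\theta]\Big).$$

It remains to multiply by $\mu_0$. ∎

In proving Theorem 2 we may assume that $n$ is large and that $(\log n)^3(r+\sqrt n\gamma^2)\le1$. Otherwise the bound is trivial. Put $\Lambda=C_0\log^2n$ with a large absolute constant $C_0$. Then $\Lambda r^2\le1$, and $\sqrt\Lambda\,\gamma$ is small.

**Lemma 4** *Let $U$ be a random element and let $w=w(U)\in\Theta$ be centered with covariance $\Gamma$. Suppose that $|w|\le3(1+g)$ and $|\langle\theta,w\rangle|\le3\gamma(1+g)$, where $g=g(U)$ has the law of $|N(0,1)|$. There is a quadratic experiment, not depending on $\theta$, in which $A\preceq\Lambda I$ and $\rho$ carries a copy of $U$, with the following properties.*

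*(i) We have $\int\ell_\theta^2\,d\rho\le3$. On an event $B$ with $\rho(B^c)\le n^{-12}$,*
$$|\langle\theta,w\rangle|\le\sqrt\Lambda\,\gamma,\qquad \ell_\theta=1+\langle\theta,w\rangle+O(\Lambda\gamma^2).$$

*(ii) We have $\pm(E_\theta A-\Gamma)\preceq C\sqrt\Lambda\,\gamma\,\Gamma+n^{-2}I$.*

**Proof.** Let $\rho$ be Wiener measure on paths over $[0,1]$, and realize $U$ as a function of the path. The martingale $w_t=E(w\mid\mathcal F_t)$ is continuous. Let $A_t$ be its matrix of quadratic covariations, so that $EA_1=\Gamma$. Stop at the first time $\tau\le1$ at which $\operatorname{tr}A_t=\Lambda$, with $\tau=1$ if there is none. By Novikov's criterion, $(\rho,w_\tau,A_\tau)$ is a quadratic experiment. Moreover $\ell_\theta^2=\ell_{2\theta}\exp(A_\tau[\theta])\le3\ell_{2\theta}$.

We use the Garsia-Neveu inequality ([6], Chapter VI). If a continuous increasing process starting at zero satisfies $E(K_1-K_\sigma\mid\mathcal F_\sigma)\le E(Z\mid\mathcal F_\sigma)$ for all stopping times $\sigma$, then $\|K_1\|_j\le j\|Z\|_j$ for $j\ge1$. Taking $Z=|w|^2$ and $Z=\langle\theta,w\rangle^2$, we get

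$$\|\operatorname{tr}A_1\|_j\le Cj^2,\qquad \|A_1[\theta]\|_j\le Cj^2\gamma^2 .$$

Markov's inequality with $j$ of order $\log n$ shows that, for $C_0$ large, the event

$$B=\{\operatorname{tr}A_1<\Lambda,\ A_1[\theta]\le\Lambda\gamma^2,\ \langle\theta,w\rangle^2\le\Lambda\gamma^2\}$$

has $\rho(B^c)\le n^{-12}$. On $B$ we have $\tau=1$, and (i) follows by expanding the exponential.

For (ii), note that $|\ell_\theta-1|\le C\sqrt\Lambda\gamma$ on $B$. By the Cauchy-Schwarz inequality, both $E(A_1;B^c)$ and $E_\theta(A_\tau;B^c)$ have norm $O(\Lambda n^{-6})$. ∎

We shall apply (i) as follows. Suppose two probability densities have bounded second moments and, outside an event of probability $n^{-12}$, are at least $1/2$ and differ by $O(\Lambda\gamma^2)$. Then their squared Hellinger distance is at most

$$C\Lambda^2\gamma^4+Cn^{-6}\le C'\Lambda^2\gamma^4. \tag{0.10}$$

**Proof of Theorem 2.** Put $\epsilon=(\log n)^2(r+\sqrt n\gamma^2)$. We use Proposition 3 with $\delta=C\sqrt\Lambda\gamma$. In each application $(\bar S+\bar A)[\theta]\le C\gamma^2$, so the error is $O(\epsilon)$. By (b), a replacement costing (0.10) per round also has error $O(\epsilon)$.

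*From $\mathcal N$ to $\mathcal L$.* Take the answer of $\mathcal N$ as supply, so that $S=\Sigma$. As demand take the experiment of Lemma 4 for $w=\xi\sim\nu$, with an independent $g$ adjoined. Part (ii) of the lemma gives (0.4). Return the value of $\xi$ read from $\omega$. By part (i) and (0.10), the total error is $O(\epsilon)$.

*From $\mathcal L$ to $\mathcal N$.* For $0\le t\le1$, let $\mathcal M_t$ answer a query by a Gaussian observation with information $t\Sigma$ and, independently with probability $1-t$, also by a draw from $\mathcal L$. Thus $\mathcal M_0$ is $\mathcal L$ and $\mathcal M_1$ is $\mathcal N$. We pass from $\mathcal M_0$ to $\mathcal M_{\gamma^2}$ by discarding draws with probability $\gamma^2$ and issuing pure noise $N(0,\gamma^2\Sigma)$. The error is at most $\sqrt n\gamma^2$, by (b).

We now simulate $\mathcal M_{t+\eta}$ from $\mathcal M_t$ with error $O(\epsilon)$, where $\eta=\min(t/3,1-t)$. After $O(\log n)$ such stages we reach $\mathcal M_1$, and (a) completes the proof.

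When a draw $\xi$ arrives, select it with probability $\eta/(1-t)$, and otherwise pass it on. A round thus has a selected draw with probability $\eta$. Given a selected $\xi$, consider

$$U=(\xi',g)\sim\nu\otimes|N(0,1)|,\qquad w=\sqrt{\pi/2}\;g\,(\xi-\xi')-\xi .$$

Since $Eg=\sqrt{2/\pi}$, the vector $w$ is centered given $\xi$, and it satisfies the hypotheses of Lemma 4. Its conditional covariance, averaged over $\xi\sim\nu$, is $(\pi-1)\Sigma$.

Run a first converter. Its supply in every round is $S=(\pi-1)\eta\Sigma$, split off from the Gaussian answer of $\mathcal M_t$. Its demand is the experiment of Lemma 4 if a draw is selected, and is trivial otherwise. The density of $\xi$ with respect to $\nu$ lies between $1-\gamma$ and $1+\gamma$, so Lemma 4(ii) gives (0.4). At a cost $O(\epsilon)$ we may therefore suppose that this converter is ideal. For a selected draw, the pair $(\xi,\omega)$ then has density

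$$(1+\langle\theta,\xi\rangle)\,\ell_\theta=1+\langle\theta,\xi+w\rangle+O(\Lambda\gamma^2)\quad\text{on }B \tag{0.11}$$

with respect to its law under $\theta=0$.

Toss a fair sign $\sigma$ and put

$$v=\sqrt{\pi/2}\;\sigma(\xi-\xi'),\qquad y=\sigma g .$$

Then $yv=\xi+w$. Under $\theta=0$ the difference $\xi-\xi'$ is symmetric, so $y$ is standard normal and independent of $v$. Hence $\exp(y\langle\theta,v\rangle-\langle\theta,v\rangle^2/2)$ is a probability density on the same space. It has bounded second moment, and on $B$ it has the same expansion as (0.11). By (0.10) we may replace (0.11) by this density, again at a cost $O(\epsilon)$.

After this replacement, the law of $v$ does not depend on $\theta$, and $Evv^T=\pi\Sigma$. Given $v$, the vector $yv$ is a Gaussian observation with information $vv^T$.

Run a second converter with this supply, and with $S=0$ in rounds without a selected draw. Its demand in every round is a Gaussian observation with information $\pi\eta\Sigma$. Here $\bar S=\bar A$, so this converter too may be taken ideal at a cost $O(\epsilon)$. Merge its output with the unused part of the Gaussian answer of $\mathcal M_t$. The resulting information is

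$$\big(t-(\pi-1)\eta+\pi\eta\big)\Sigma=(t+\eta)\Sigma .$$

Independently, a draw has been passed on with probability $1-t-\eta$. This is $\mathcal M_{t+\eta}$. ∎

We return to (0.1) and (0.2). Constants may now depend on $p,q,s,L,\varepsilon$. The next statement is a local form of Theorem 1(i), and needs no batch.

**Proposition 5** *Let $s>d/2$, let $f_0\in\mathcal H$, and let $l_0$ be a sufficiently large integer. On the set $\{f\in\mathcal H:\|f-f_0\|_\infty\le2^{-l_0s}\}$ there are simulators between $\mathcal E$ and $\mathcal G$, in both directions and over the infinite horizon, with error at most $Cl_0^{11/2}2^{-l_0(s-d/2)}$.*

**Proof.** Call the simulated environment the *target*. Put $F=f$ if the target is $\mathcal E$, and $F=2\sqrt f$ if it is $\mathcal G$. In both cases $\|F\|_{C^s}\le C$. We assign each round to a level $l\ge l_0$ and use Theorem 2 separately at each level. All bookkeeping uses only the design points and the issued answers.

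*Levels.* At level $l$ put $h=2^{-l}$ and $T=h^{-2s-q}$. Partition $[0,1]^p$ into dyadic cubes $Q$, and $[0,1]^q$ into dyadic cubes $Q'$, of side $h$. For $a\in Q$, let $\phi(a)$ be the vector of monomials of degree less than $s$ in the coordinates of $a$ after rescaling $Q$ to the unit cube. Normalize it so that $c\le|\phi|\le1$. Let $(\psi_b)$ be an orthonormal basis of the polynomials of degree less than $s$ on $[0,1]^q$, transported to $Q'$ in the same way and extended by zero.

For each $(Q',b)$, an answer of the target to $a$ yields $y=h^{-q}\psi_b(X)$ or $y=h^{-q}\int\psi_b\,dY$. In the target environment $y$ has mean $y_f(a):=h^{-q}\int\psi_b(x)F(a,x)\,dx$, and

$$E\exp\big(\lambda(y-y_f(a))\big)\le\exp(C\lambda^2h^{-q}),\qquad|\lambda|\le h^q. \tag{0.12}$$

Each cube $Q$ of level $l>l_0$ keeps a list of *recorded* rounds $j$, the matrix

$$G=h^{-q}I+\sum_j\phi(a_j)\phi(a_j)^T,$$

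and a *snapshot* $(G_*,f_*)$, initially $(h^{-q}I,f_0)$. Whenever $\det G\ge2\det G_*$, the snapshot is renewed. Then $G_*$ becomes $G$, and $f_*$ becomes the first member $f'$ of a fixed countable sup-norm dense subset of $\mathcal H$ that satisfies

$$\Big\|\sum_j\phi(a_j)\big(y_j-y_{f'}(a_j)\big)\Big\|_{G^{-1}}\le2Kh^{-q/2}l\qquad\text{for all }(Q',b). \tag{0.13}$$

If there is none, take $f_*=f_0$. Here $\|z\|_B=B[z]^{1/2}$, and the constant $K$ is chosen below. Cubes of level $l_0$ have the permanent snapshot $(TI,f_0)$.

A point $a$ is *resolved* at level $l$ if $G_*^{-1}[\phi(a)]\le1/T$ in its cube of that level. This always holds at level $l_0$. It never holds at a higher level whose list is empty. A round is *assigned* to the largest $l$ such that its design point is resolved at levels $l_0,\dots,l$. After the answer is issued, the round is recorded at level $l+1$.

Before each recording we have $G_*\preceq G\preceq2G_*$, so $G^{-1}[\phi(a)]>1/(2T)$. The recording therefore multiplies $\det G$ by at least $1+1/(2T)$. On the other hand, $k$ recordings multiply $\det G$ by at most $(1+k)^{\dim\phi}$. Hence each cube has at most $CTl$ records and $Cl$ snapshots. On every history, the number of rounds assigned to level $l$ is thus at most

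$$n_l:=\lceil Ch^{-2s-d}l\rceil. \tag{0.14}$$

*A good event.* Let $\mathcal A$ be the event that the true $f$ satisfies (0.13), with $K$ in place of $2K$, in all cubes and at all times. Let $z$ denote the sum in (0.13) for $f'=f$. For a fixed $v$ with $|v|\le h^{q/2}$, (0.12) shows that

$$\exp\Big(h^{q/2}\langle v,z\rangle-C\sum_j\langle v,\phi(a_j)\rangle^2\Big)$$

is a supermartingale in the target environment. With probability at least $1-e^{-t}$, therefore, $h^{q/2}\langle v,z\rangle\le CG[v]+t$ at all times.

We always have $h^{-q}I\preceq G\preceq h^{-C}I$. So the ball $|v|\le h^{q/2}$ contains a fixed set of $h^{-C}$ points that approximates every $v$ with $\|v\|_G\le1$ to within $1/2$ in $\|\cdot\|_G$, whatever $G$ is. Then $\|z\|_{G^{-1}}$ is at most twice the maximum of $\langle v,z\rangle$ over the points of this set with $\|v\|_G\le3/2$. Take $t=Cl$ and sum over these points, over $(Q,Q',b)$ and over $l$. For $K$ large we obtain, in the target environment and under any policy,

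$$P(\mathcal A^c)\le C2^{-l_0s}. \tag{0.15}$$

*Linearization.* Fix a snapshot of $Q$ and a cube $Q'$, and let $F_*$ correspond to $f_*$. By Taylor's theorem, after rescaling $Q\times Q'$ to the unit cube,

$$F-F_*=\sum_b\langle c_b,\phi(a)\rangle\psi_b(x)+R(a,x),\qquad|c_b|\le C,\quad\|R\|_{C^s}\le Ch^s .$$

We claim that, as long as the inequalities defining $\mathcal A$ hold,

$$\|c_b\|_{G_*}\le Ch^{-q/2}l=C\sqrt T\,h^sl. \tag{0.16}$$

For an initial snapshot this follows from $|c_b|\le C$. At level $l_0$ it follows from $\|F-F_*\|_\infty\le Ch^s$, which gives $|c_b|\le Ch^s$.

In the remaining case, both $f$ and $f_*$ satisfy (0.13) at the time of the snapshot. Also $y_f(a_j)-y_{f_*}(a_j)=\langle c_b,\phi(a_j)\rangle+O(h^s)$, and $\|\sum_j\phi(a_j)t_j\|_{G_*^{-1}}^2\le\sum_jt_j^2$ for any numbers $t_j$. Subtracting the two sums in (0.13) gives

$$\|c_b\|_{G_*}\le3Kh^{-q/2}l+h^{-q/2}|c_b|+Ch^s\sqrt{Tl},$$

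which is (0.16).

Fix $s'\in(d/2,s)$, and extend $R$ to a periodic function with comparable $C^s$ norm. In a real trigonometric system $(e_k)_{k\in\mathbb Z^d}$, its coefficients $R_k$ satisfy $\sum_k(1+|k|)^{2s'}R_k^2\le Ch^{2s}$. Since $\sum_k(1+|k|)^{-2s'}<\infty$, we can truncate the series at a point depending only on $l$, with uniform error at most $h^{2s}$. Define the finite vectors

$$\theta_*=\Big((T^{-1/2}G_*^{1/2}c_b)_b,\ \big((1+|k|)^{s'}R_k\big)_k\Big),$$

$$\varphi_*(a,x)=\Big((T^{1/2}G_*^{-1/2}\phi(a)\psi_b(x))_b,\ \big((1+|k|)^{-s'}e_k(a,x)\big)_k\Big).$$

Then $F-F_*=\langle\theta_*,\varphi_*\rangle+O(h^{2s})$ on $Q\times Q'$. We have $|\theta_*|\le Ch^sl$ by (0.16), and $|\varphi_*|\le C$ whenever $a$ is resolved. The simulator knows $\varphi_*$.

Let $\theta$ have one block $\theta_*$ for each triple consisting of $Q$, $Q'$ and the ordinal number of a snapshot of $Q$. There are at most $Ch^{-d}l$ blocks, and each is fixed when its snapshot is taken. In a round assigned to level $l$, let $\varphi(x)$ equal $\varphi_*(a,x)$ in the current block containing $(a,x)$, and zero in the other blocks. If the target is $\mathcal G$, multiply $\varphi(x)$ by $\sqrt{f_*(a,x)}$. In both cases, uniformly in $x$,

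$$f(a,x)-f_*(a,x)=\langle\theta,\varphi(x)\rangle+O(h^{2s}l^2),\qquad|\langle\theta,\varphi(x)\rangle|\le Ch^sl .$$

Put

$$\xi(x)=\frac{\varphi(x)}{f_*(a,x)}-\int\varphi(x')\,dx',$$

and let $\nu$ be the law of $\xi(X)$ for $X\sim f_*(a,\cdot)$. It is centered. After rescaling $\varphi$ and $\theta$ by reciprocal constants, it is a query. Since $f$ and $f_*$ both integrate to one,

$$f=f_*\big(1+\langle\theta,\xi\rangle\big)+O(\gamma_l^2),\qquad2\sqrt f=2\sqrt{f_*}+\sqrt{f_*}\,\langle\theta,\xi\rangle+O(\gamma_l^2), \tag{0.17}$$

where

$$|\langle\theta,\xi\rangle|\le\gamma_l:=Ch^sl,\qquad|\theta|\le r_l:=Ch^{s-d/2}l^{3/2}.$$

Dropping the remainders in (0.17) changes either environment by $O(\gamma_l^4)$ per round in squared Hellinger distance. In the two linearized environments, the statistics

$$\xi(X)\qquad\text{and}\qquad\int\xi\sqrt{f_*}\,\big(dY-2\sqrt{f_*}\,dx\big)$$

are sufficient. Their laws are those of the answers of $\mathcal L$ and $\mathcal N$ to $\nu$. The simulator of level $l$ computes the statistic of the source, converts it by Theorem 2, and draws the issued answer from its conditional law given the converted statistic. For an $(n_l,\gamma_l,r_l)$-admissible user its error is, by (b) and (0.14), at most

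$$C(\log n_l)^3\big(r_l+\sqrt{n_l}\,\gamma_l^2\big)\le Cl^{11/2}2^{-l(s-d/2)}. \tag{0.18}$$

*Conclusion.* Fix $f$, a policy and a finite horizon. Only finitely many levels can occur. Stop the policy as soon as an inequality defining $\mathcal A$ fails. The stopped policy is a user, and it is admissible at every level. By (a), its error is at most the sum of (0.18) over $l\ge l_0$. Removing the stopping adds at most (0.15). Neither the simulator nor the bound depends on the horizon. Total variation on infinite sequences is the supremum of total variation over finite horizons, so the proposition follows. ∎

**Proof of Theorem 1(i).** We may assume that $m$ is large. From half of the batch, in either environment, one can construct $\hat f\in\mathcal H$ such that

$$\|\hat f-f\|_\infty\le C(\log m/m)^{s/(2s+d)} \tag{0.19}$$

with probability at least $1-1/m$. To do so, estimate by sample means the projection of $f$, or of $2\sqrt f$, on piecewise polynomials of degree less than $s$, using cubes of side $h\asymp(\log m/m)^{1/(2s+d)}$. The bias is $O(h^s)$. By Bernstein's inequality, the stochastic error is $O(\sqrt{\log m/(mh^d)})$ with the stated probability. Then take a nearly closest member of the countable dense subset of $\mathcal H$.

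Let $l_0$ be the largest integer for which $2^{-l_0s}$ is at least the bound in (0.19). Compute $\hat f$ from the first half of the source batch. Convert the second half by Proposition 5 with $f_0=\hat f$, conditionally on the first half. Up to the error of that proposition plus $1/m$, we now hold an independent pair: the first half in the source environment and the second half in the target environment.

Compute a new $\hat f$ from the converted second half. Conditionally on that half, start a new simulator with this center. Apply it first to the stored first half, and then to all later rounds. The total error is at most

$$Cl_0^{11/2}2^{-l_0(s-d/2)}+2/m\le Cm^{-\frac{2s-d}{4s+2d}}\log^6m .$$

This holds in both directions. ∎

**Proof of Theorem 1(ii).** Take a smooth $\psi\not\equiv0$, supported in the open unit cube, with $|\psi|\le1$ and $\int\psi(a,x)\,dx=0$ for all $a$. Let $\psi_1,\dots,\psi_N$ be its copies on the $N=k^d$ cubes of side $1/k$. Since $s\le d/2$, there is a fixed small $b>0$ such that

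$$f_\sigma=1+bN^{-1/2}\sum_j\sigma_j\psi_j\in\mathcal H\qquad\text{for all }\sigma\in\{\pm1\}^N\text{ and all }k.$$

Give $\sigma$ the uniform prior. Use independent uniform design points, and stop after $n=\lfloor\lambda N\rfloor\ge m$ observations in all. Here $0<\lambda\le1/2$ is fixed and $k\to\infty$. A guess $\hat\sigma\in\{\pm1\}^N$ *succeeds* if $\sum_j\hat\sigma_j\sigma_j>0$.

In $\mathcal E$ the signs are independent under the posterior. If the $j$th cube contains $N_j$ of the points $(a_i,X_i)$, the posterior mean of $\sigma_j$ is at most $2bN^{-1/2}N_j$ in absolute value. So, for any guess, $\sum_j\hat\sigma_j\sigma_j$ has posterior mean at most $2b\lambda\sqrt N$. Its posterior variance is at least $N-n\ge N/2$, because that many cubes are empty. By the Berry-Esseen theorem, the probability of success is at most $\Phi(3b\lambda)+o(1)$, where $\Phi$ is the standard normal distribution function.

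In $\mathcal G$ let $\hat\sigma_j$ be the sign of $\sum_i\int\psi_j(a_i,x)\,dY_i(x)$. Given $\sigma$ and the design, these sums are independent and normal, with variances and means

$$V_j=\sum_i\int\psi_j(a_i,x)^2\,dx,\qquad \sigma_jbN^{-1/2}V_j+O(V_j/N).$$

Each summand of $V_j$ is at most $k^{-q}$. Bernstein's inequality therefore gives $\max_j|V_j-\lambda\|\psi\|_2^2|\to0$ in probability. By the central limit theorem, the probability of success tends to $\Phi(b\|\psi\|_2\sqrt{2\lambda/\pi})$.

For small $\lambda$ this exceeds $\Phi(3b\lambda)$ by a constant not depending on $m$. That constant bounds from below the error of every simulator from $\mathcal E_m$ to $\mathcal G_m$. ∎

**Remark.** The proof of Theorem 1(i) also covers binary responses. Let $f:[0,1]^p\to[\varepsilon,1-\varepsilon]$ range over a Hölder ball with $s>p/2$. Compare $X_i\sim\mathrm{Bernoulli}(f(a_i))$ with $Y_i\sim N(2\arcsin\sqrt{f(a_i)},1)$. In Proposition 5 put $q=0$, omit $Q'$ and $\psi_b$, and use $2\arcsin\sqrt f$ in place of $2\sqrt f$. The factor $\sqrt{f_*}$ becomes $\sqrt{f_*(1-f_*)}$, and $\xi(x)=\varphi\,(x-f_*)/(f_*(1-f_*))$. Thus Bernoulli and Gaussian continuum-armed bandits, after the initial batch, obey the bound of Theorem 1(i) with $d=p$.
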